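# Square Integrability and the Limits of Conservative Reductions of Controlled Balance Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pogodaev and Staritsyn reduce a controlled balance law with a source of the form $G\mu$ to a continuity equation, and then to an ODE in a Hilbert space. We ask for which additive sources $\sigma$ such reductions exist, if the reduced system is Lipschitz in time and state and the solution is recovered from it by a Lipschitz map. For the test equation $\partial_t\mu+u\cdot\nabla\mu=\sigma$ on the line, either reduction exists if and only if $\sigma\in L^2$. In $\mathbb R^n$, square integrability remains sufficient, no smaller Lebesgue exponent is, and a singular part in $\sigma$ rules out both reductions. For $\sigma\in L^2$, the Hilbert-space reduction also covers sufficiently regular nonlocal equations. For the test equation with an Ahlfors $D$-regular source, $D<n$, the critical Hölder exponent of recovery is $2/(2+\min\{1,n-D\})$. Recovery by the barycentric projection requires bounded marginals, and is possible, with signed weights, for Dini continuous densities.

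## 1 Introduction

We consider the controlled balance law

$$\partial_t\mu_t+\nabla\cdot\big[F_t(u_t,\mu_t)\,\mu_t\big]=G_t(u_t,\mu_t)\,\mu_t+\sigma,\qquad t\in I\doteq[0,T],\qquad \mu_0=\vartheta. \tag{1}$$

Its ingredients are as follows.

- The states $\mu_t$ and $\vartheta$ lie in the cone $\mathcal X$ of compactly supported nonnegative measures on $\mathbb R^n$.
- Controls are measurable functions $u\colon I\to U$, where $U\subset\mathbb R^m$ is compact.
- The velocity $F$ and the growth rate $G$ may depend nonlocally on $\mu_t$.
- The measure $\sigma\in\mathcal X$ is fixed. Unlike $G\mu_t$, it creates mass regardless of where the population is.

For $\sigma=0$, Pogodaev and Staritsyn [1] write $\mu_t$ as the barycentric projection of a solution to a continuity equation with one extra variable. They derive Pontryagin's maximum principle in this way, and then pass to a Lipschitz ODE in a Hilbert space. We study how far these two reductions extend when $\sigma\neq0$.

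### 1.1 Motivation

Additive sources describe immigration and inflow, and the corresponding equations are well posed [2, 3]. A reduction of (1) would give access to the control theory of conservative systems and of ODEs in Hilbert spaces.

The closest results known to us concern sources that have a density with respect to the solution. Besides [1], these are the representations by weighted curves due to Maniglia [4], Bredies, Carioni and Fanzon [5], Averboukh [6], and Almi and Sodini [7]. They represent a given solution. A reduction asks for a single regular system that reproduces the solutions for all controls, as in realization theory [8]. We know of no earlier obstruction to such a reduction for balance laws.

### 1.2 Example: Immigration into a Steered Population

Any extension of [1] to general $F,G$ and a source $\sigma$ must cover the *test equation*

$$\partial_t\mu_t+u_t\cdot\nabla\mu_t=\sigma,\qquad |u_t|\le1,\qquad\mu_0=\vartheta. \tag{2}$$

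Let $\tau_p$ denote translation by $p$. For fixed $t$, put $a(t)\doteq\int_0^tu$ and $b(s)\doteq\int_{t-s}^tu$. Then

$$\mu_t=\tau_{b(t)}\vartheta+\int_0^t\tau_{b(s)}\sigma\,ds=\tau_{a(t)}(\vartheta+\nu_t),\qquad \nu_t\doteq\int_0^t\tau_{-a(s)}\sigma\,ds. \tag{3}$$

Every 1-Lipschitz curve $b$ with $b(0)=0$ arises from a control.

### 1.3 Goals, Method and Contribution

We allow any number of extra variables, any Hilbert space, and nonlinear recovery maps. We require the reduced system to be Lipschitz in time and state. Regularity in time is natural, since (2) is autonomous and the construction of [1] preserves autonomy. Remark 1 shows that it cannot simply be dropped.

For equation (2) we obtain the following.

| Recovery of $\mu_t$ | Necessary | Sufficient |
|---|---|---|
| Lipschitz, $n=1$ | $\sigma\in L^2$ | $\sigma\in L^2$ |
| Lipschitz, any $n$ | $\sigma$ absolutely continuous, with marginals in $L^2$ | $\sigma\in L^2$ |
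| $\theta$-Hölder, $\sigma$ Ahlfors $D$-regular, $D<n$ | $\theta\le\frac2{2+\min\{1,n-D\}}$ | $\theta<\frac2{2+\min\{1,n-D\}}$ |
| Barycentric, signed weights allowed | marginals in $L^\infty$ | Dini continuous density |

The sufficient conditions give finite-dimensional continuity equations. The necessary conditions in the first three rows hold for all Hilbert spaces. Theorem 2 extends the Hilbert-space reduction to the general equation (1) with $\sigma\in L^2$ and regular $F,G$.

The lower bounds start from one observation. Exchanging two adjacent control values, each held for time $r$, moves the state of a Lipschitz system by $O(r^2)$. In a Hilbert space, $N$ independent exchanges accumulate like $\sqrt N$, by Enflo's inequality [9]. In (2) they accumulate faster if $\sigma$ is concentrated.

The use of cubes against embeddings is Enflo's idea, and transport distances are known to embed badly into Hilbert spaces [10]. Such static results do not apply directly here, because the reduced state need not be a function of $\mu_t$. We also use the structure theorem of De Philippis and Rindler [11], and Kislyakov's version [13] of the de Leeuw–Kahane–Katznelson theorem [12].

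### 1.4 Notations and Conventions

As in [1],

$$\|\lambda\|_K\doteq\sup\Big\{\int\phi\,d\lambda:\ \|\phi\|_\infty\le1,\ \operatorname{Lip}\phi\le1\Big\},$$

and $W_2$ is the quadratic Kantorovich distance. Lebesgue measure is $\mathfrak L^n$, and absolutely continuous measures are identified with their densities. The closed ball of radius $R$ about $0$ is $B_R$, and we fix $R$ with $\operatorname{spt}\vartheta\cup\operatorname{spt}\sigma\subset B_R$.

For a unit vector $e$, the *marginal* $\sigma^e$ is the image of $\sigma$ under $x\mapsto e\cdot x$. Positive constants $c,C$ may depend on the equation and on the reduced system, but not on the controls or on the parameters $N,r$ below.

## 2 Obstructions to a Reduction

### 2.1 Reduced Models

**Definition 1.** A *Hilbert model* consists of a subset $\mathcal D$ of a real Hilbert space $\mathbb H$, a point $\Psi_0\in\mathcal D$, and a map $\mathcal G\colon I\times U\times\mathcal D\to\mathbb H$ with

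$$\|\mathcal G\|\le L,\qquad\|\mathcal G_t(v,\Psi)-\mathcal G_{t'}(v,\Psi')\|\le L\big(|t-t'|+\|\Psi-\Psi'\|\big). \tag{4}$$

For every control $u$, the equation $\dot\Psi_t=\mathcal G_t(u_t,\Psi_t)$ must have a solution $\Psi[u]\colon I\to\mathcal D$ starting at $\Psi_0$. The model has *exponent* $\theta\in(0,1]$ if

$$\|\mu_t[u]-\mu_t[u']\|_K\le C\,\|\Psi_t[u]-\Psi_t[u']\|^\theta\qquad\text{for all }t,u,u'. \tag{5}$$

A model of exponent $1$ is called *Lipschitz*.

Thus $\mu_t$ is a $\theta$-Hölder function of $\Psi_t$ on the reachable set. For $\theta=1$, Lipschitz costs pull back to Lipschitz costs, as in [1].

**Definition 2.** A *conservative model* is an equation

$$\partial_t\rho_t+\nabla_z\cdot\big[V_t(u_t,\rho_t)\rho_t\big]=0$$

for probability measures on some $\mathbb R^d$, with a fixed initial measure $\rho_0$. The field $V_t(v,\rho,z)$ is continuous, and Lipschitz in $(t,\rho,z)$ uniformly in $v$ when $z$ and $\operatorname{spt}\rho$ stay in a compact set; here $\rho$ is measured in $W_2$. All solutions must be supported in one compact set $E$.

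The model has *exponent* $\theta$ if (5) holds with $W_2(\rho_t[u],\rho_t[u'])$ in place of the Hilbert distance. It is *barycentric* if $z=(x,y,w)\in\mathbb R^n\times\mathbb R\times\mathbb R^{d-n-1}$ and

$$\int\phi\,d\mu_t[u]=\int y\,\phi(x)\,d\rho_t[u]\qquad\text{for all }\phi,t,u.$$

A barycentric model is Lipschitz, because the functions $y\phi(x)$ with $\phi$ as in $\|\cdot\|_K$ are uniformly Lipschitz on $E$. For $\sigma=0$ and data Lipschitz in $t$, the construction of [1] is a barycentric model with $d=n+1$.

As in [1, Section 3], a conservative model gives a Hilbert model of the same exponent. Indeed, $\rho_t=(\Phi_t)_\sharp\rho_0$, where the flow $\Phi_t\colon\operatorname{spt}\rho_0\to E$ solves

$$\dot\Phi=V_t(u_t,\Phi_\sharp\rho_0,\Phi).$$

Since $W_2(\Phi_\sharp\rho_0,\Phi'_\sharp\rho_0)\le\|\Phi-\Phi'\|_{L^2_{\rho_0}}$, this equation satisfies (4) both in $L^2_{\rho_0}$ and in the uniform norm.

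### 2.2 A Cube of Controls

We begin with a classical commutator estimate; see [14] for much finer versions.

**Lemma 1.** *Let $u,u'$ agree outside $[s,s+2r]$ and take two constant values $v_1,v_2$ on the halves of this interval, in opposite orders. Then $\|\Psi_T[u]-\Psi_T[u']\|\le Cr^2$ in any Hilbert model. In a conservative model, the same bound holds for $\Phi_T$ in the uniform norm.*

**Proof.** The trajectories coincide at time $s$ and stay within $2Lr$ of $\Psi_s$ until time $s+2r$. By (4), both then equal

$$\Psi_s+r\,\mathcal G_s(v_1,\Psi_s)+r\,\mathcal G_s(v_2,\Psi_s)+O(r^2).$$

Gronwall's inequality on $[s+2r,T]$ finishes the proof. The argument works in any norm satisfying (4). $\square$

Now consider equation (2). Fix a unit vector $e$, an integer $N\ge1$, a number $r$ and points $p_1,\dots,p_N$ such that

$$0<r\le\frac T{4N},\qquad|p_1|+\sum_{i<N}|p_{i+1}-p_i|\le\frac T4. \tag{6}$$

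Put $h\doteq r\lfloor T/(4Nr)\rfloor$, so that $T/(8N)\le h\le T/(4N)$.

For $\varepsilon\in\{-1,1\}^N$, let $b^\varepsilon$ start at $0$ and visit $p_1,\dots,p_N$ in order, moving along segments at unit speed. On reaching $p_i$, it does the following.

- If $\varepsilon_i=-1$, it rests for time $h$, moves to $p_i+re$, and returns to $p_i$.
- If $\varepsilon_i=1$, it moves to $p_i+re$, rests for time $h$, and returns to $p_i$.

This takes time at most $T/4+Nh+2Nr\le T$, after which the curve rests. Set $u^\varepsilon_t\doteq\dot b^\varepsilon(T-t)$. Formula (3) gives

$$\mu_T[u^\varepsilon]=\mu^*+\frac h2\,(\tau_{re}\lambda_\varepsilon-\lambda_\varepsilon),\qquad\lambda_\varepsilon\doteq\sum_{i=1}^N\varepsilon_i\,\tau_{p_i}\sigma, \tag{7}$$

where $\mu^*$ does not depend on $\varepsilon$. Below, $\mathbb E$ is the average over $\varepsilon$.

**Proposition 1.** *If (2) has a Hilbert model of exponent $\theta$, then all data satisfying (6) obey*

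$$\mathbb E\,\|\tau_{re}\lambda_\varepsilon-\lambda_\varepsilon\|_K\le CN\Big(\frac r{\sqrt N}\Big)^{\theta}. \tag{8}$$

**Proof.** Put $f(\varepsilon)\doteq\Psi_T[u^\varepsilon]$, and let $\varepsilon^{(i)}$ be $\varepsilon$ with its $i$th sign changed. Passing from $u^\varepsilon$ to $u^{\varepsilon^{(i)}}$ takes $h/r$ exchanges of the type in Lemma 1. Hence $\|f(\varepsilon)-f(\varepsilon^{(i)})\|\le Chr$.

In terms of the Walsh coefficients of $f$, Enflo's inequality reads

$$\mathbb E\|f(\varepsilon)-f(-\varepsilon)\|^2=4\sum_{|S|\text{ odd}}\|\hat f(S)\|^2\le4\sum_S|S|\,\|\hat f(S)\|^2=\sum_i\mathbb E\|f(\varepsilon)-f(\varepsilon^{(i)})\|^2.$$

The right-hand side is at most $CNh^2r^2\le Cr^2/N$. By (5), (7) and Jensen's inequality,

$$h\,\mathbb E\|\tau_{re}\lambda_\varepsilon-\lambda_\varepsilon\|_K\le C(r/\sqrt N)^\theta.$$

Since $h\ge T/(8N)$, this is (8). $\square$

### 2.3 Necessary Conditions for Lipschitz Recovery

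We use the following result [11, Corollary 1.13]: *if $M$ is an $n\times n$ matrix-valued finite measure on $\mathbb R^n$ whose divergence is a finite measure, then $dM/d|M|$ has rank at most $n-1$ almost everywhere with respect to the singular part of $|M|$.*

**Theorem 1.** *Suppose that (2) has a Lipschitz Hilbert model. Then every marginal $\sigma^e$ belongs to $L^2(\mathbb R)$, and $\sigma$ is absolutely continuous.*

**Proof.** *Marginals.* Choose

$$r=\frac T{4N},\qquad p_i=(i-1)re,\qquad J_i(\xi)\doteq\big(\xi-ir,\ \xi-(i-1)r\big]. \tag{9}$$

The marginal of $\lambda_\varepsilon-\tau_{re}\lambda_\varepsilon$ in the direction $e$ has distribution function $\sum_i\varepsilon_i\sigma^e(J_i(\xi))$. This function vanishes outside a fixed bounded interval. Testing with a primitive of its sign bounds its $L^1$ norm by $C\|\tau_{re}\lambda_\varepsilon-\lambda_\varepsilon\|_K$.

For $\theta=1$, the right-hand side of (8) is at most $C\sqrt r$. Khintchine's inequality therefore yields

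$$\int_{\mathbb R}\Big(\frac1r\sum_{i=1}^N\sigma^e\big(J_i(\xi)\big)^2\Big)^{1/2}d\xi\le C.$$

The integrand is the $L^2$ norm of the step function $\sum_ir^{-1}\sigma^e(J_i(\xi))\mathbf 1_{J_i(\xi)}$. As $N\to\infty$, these step functions converge weakly, as measures, to the restriction of $\sigma^e$ to $(\xi-T/4,\xi]$.

By Fatou's lemma, for almost every $\xi$ a subsequence is bounded in $L^2$, so this restriction belongs to $L^2$. Finitely many such intervals cover $\operatorname{spt}\sigma^e$.

*Absolute continuity.* Let the singular part $\sigma^s$ be concentrated on a Borel null set $A$. By Fubini's theorem, $\sigma^s(A+p)=0$ for almost every $p$. We can thus choose $p_1,\dots,p_N\in B_{T/(8N)}$ so that the measures $\tau_{p_i}\sigma^s$ are mutually singular. These points satisfy (6), and for every $\varepsilon$,

$$|\lambda_\varepsilon^s|(\mathbb R^n)=N\sigma^s(\mathbb R^n).$$

Define

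$$[\lambda]_j\doteq\sup\Big\{\int\partial_j\phi\,d\lambda:\ \phi\in C^1_c,\ \|\phi\|_\infty\le1,\ \|\nabla\phi\|_\infty\le1\Big\}.$$

Apply (8) with the $j$th coordinate vector, divide by $r$, and let $r\to0$. This gives $\mathbb E[\lambda_\varepsilon]_j\le C\sqrt N$. Fix $\lambda=\lambda_\varepsilon$ with $\sum_j[\lambda]_j\le C\sqrt N$.

By the Hahn–Banach and Riesz theorems, there are scalar measures $f_j$ and vector measures $g_j$, of total variation at most $[\lambda]_j$, such that

$$\int\partial_j\phi\,d\lambda=\int\phi\,df_j+\int\nabla\phi\cdot dg_j\qquad(\phi\in C^1_c).$$

Let $g$ be the matrix with rows $g_j$. The divergence of $M\doteq\lambda\,\mathrm{Id}-g$ is then a finite measure.

Write $\lambda^s=l\pi$ and $g^s=\Gamma\pi$, where $\pi\doteq|\lambda^s|+|g^s|$. The result quoted above gives $\det(l\,\mathrm{Id}-\Gamma)=0$ $\pi$-almost everywhere. So $l$ is an eigenvalue of $\Gamma$, and $|l|\le|\Gamma|$. Consequently,

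$$N\sigma^s(\mathbb R^n)\le|g|(\mathbb R^n)\le C\sqrt N.$$

As $N$ is arbitrary, $\sigma^s=0$. $\square$

**Example 1.** The source $|x_1|^{-1/2}\mathbf 1_{[-1,1]^n}$ belongs to $L^p$ for every $p<2$. Its first marginal is not in $L^2$, so it admits no Lipschitz Hilbert model.

## 3 Reduction to an ODE in a Hilbert Space

We now construct a model for the general equation (1). Put $k\doteq\lfloor n/2\rfloor+1$.

**Assumption (H).** The maps $F$ and $G$ are continuous. They and their $x$-derivatives of order at most $k$ are bounded, and Lipschitz in $(t,\mu,x)$ uniformly in $u$, with $\mu$ measured in $\|\cdot\|_K$.

Under (H), equation (1) has a unique solution, which satisfies Duhamel's formula; cf. [2, 3].

**Theorem 2.** *If (H) holds and $\sigma\in L^2$, then (1) has a Lipschitz Hilbert model.*

**Proof.** Given a control, let $X_t$ be the flow of $F_t(u_t,\mu_t,\cdot)$, and put $Y_t\doteq\exp\int_0^tG_s(u_s,\mu_s,X_s)\,ds$. Uniformly in $t$ and $u$:

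- the map $X_t$ is bi-Lipschitz, with bounded derivatives of orders $1,\dots,k$;
- the function $Y_t$ is bounded in $C^k$ and bounded away from zero.

Define

$$S(X,Y)\doteq\frac1Y\,(X^{-1})_\sharp\sigma,\qquad\nu_t\doteq\int_0^tS(X_s,Y_s)\,ds,\qquad\mathcal R(X,Y,\nu)\doteq X_\sharp\big(Y(\vartheta+\nu)\big).$$

Duhamel's formula says that $\mu_t=\mathcal R(X_t,Y_t,\nu_t)$. The nonnegative measures $\nu_t$ have bounded mass and are supported in $B'\doteq B_{R+T\sup|F|}$.

Let $\Omega$ be an open ball containing $B'$, and put

$$\mathbb H\doteq H^k(\Omega)^{n+1}\times H^{-1}(\mathbb R^n).$$

Let $\mathcal D$ be the set of all reachable triples $\Psi=(X_t|_\Omega,Y_t|_\Omega,\nu_t)$. They evolve according to the bounded field

$$\mathcal G_t(v,\Psi)\doteq\big(F_t(v,\mathcal R\Psi,X),\ \ Y\,G_t(v,\mathcal R\Psi,X),\ \ S(X,Y)\big).$$

Take $\Psi,\Psi'\in\mathcal D$ and put $\delta\doteq\|\Psi-\Psi'\|$. Since $k>n/2$, we have $|X-X'|+|Y-Y'|\le C\delta$ on $\Omega$.

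*Recovery.* Let $\chi\in C_c^\infty(\Omega)$ equal $1$ on $B'$. For $\phi$ as in the definition of $\|\cdot\|_K$,

$$\langle\mathcal R\Psi-\mathcal R\Psi',\phi\rangle=\langle\vartheta+\nu,\ Y\phi(X)-Y'\phi(X')\rangle+\langle\nu-\nu',\ \chi Y'\phi(X')\rangle\le C\delta,$$

because $\chi Y'\phi(X')$ is bounded in $H^1$. This proves (5) with $\theta=1$.

*The first two components of $\mathcal G$.* Differentiate them up to $k$ times by the chain rule. By (H) and the uniform $C^k$ bounds, the differences of these derivatives at $(t,\Psi)$ and $(t',\Psi')$ are bounded pointwise by

$$C\Big(|t-t'|+\|\mathcal R\Psi-\mathcal R\Psi'\|_K+\sum_{j\le k}\big(|D^j(X-X')|+|D^j(Y-Y')|\big)\Big).$$

Taking $L^2(\Omega)$ norms gives (4) for these components.

*The third component.* Put $Z\doteq X^{-1}$ and $Z'\doteq(X')^{-1}$. Both map $B_R$ into $B'$, and on $B_R$,

$$|Z-Z'|\le C\,|X(Z)-X(Z')|=C\,|X'(Z')-X(Z')|\le C\delta.$$

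Let $\phi\in C_c^\infty$, and let $g$ be the Hardy–Littlewood maximal function of $|\nabla\phi|$. Then $\|g\|_2\le C\|\nabla\phi\|_2$, and $|\phi(p)-\phi(q)|\le C|p-q|(g(p)+g(q))$ by [15]. Therefore

$$|\langle S(X,Y)-S(X',Y'),\phi\rangle|\le C\delta\int\sigma\,\big(g(Z)+g(Z')+|\phi(Z')|\big)\,dx\le C\delta\,\|\sigma\|_2\|\phi\|_{H^1}.$$

The last step uses the Cauchy–Schwarz inequality and the bi-Lipschitz bounds. This completes the proof of (4). $\square$

For $n\ge2$, square integrability is not necessary for the test equation. In the next family, the condition on marginals is the exact one.

**Example 2.** Let $n\ge2$ and $0<\eta<1$. Take $0\le\phi\in C_c^\infty$ with $\phi(0)>0$, and put

$$\phi_l\doteq2^{ln}\phi(2^l\cdot),\qquad\sigma\doteq\sum_{l\ge0}2^{-l\eta}\phi_l.$$

Near the origin $\sigma\asymp|x|^{\eta-n}$, so $\sigma\notin L^2$. Equation (2) has a Lipschitz Hilbert model exactly when $\eta>1/2$.

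Necessity follows from Theorem 1, since $\sigma^e(\xi)\ge c|\xi|^{\eta-1}$ near $0$.

For sufficiency, choose a field $j\in C_c^\infty$ with $\nabla\cdot j=\phi_0-\phi_{-1}$, and put $j_l\doteq2^{l(n-1)}j(2^l\cdot)$. Summation by parts gives

$$\sigma=c_0\phi_0+\sum_{l\ge1}c_l\,\nabla\cdot j_l,\qquad 0<c_l\le C2^{-l\eta}.$$

Consider the system

$$\dot a=u,\qquad\dot\Psi^0=\phi_0(\cdot+a),\qquad\dot\Psi^l=l^{-1}2^{-ln/2}j_l(\cdot+a)\quad(l\ge1),$$

started at zero, in the orthogonal sum of $\mathbb R^n$ and $L^2$ spaces. It satisfies (4), since $\|\nabla j_l\|_2=C2^{ln/2}$.

The function $\Psi^l_t$ is supported within distance $C2^{-l}$ of a curve of length at most $T$. Its support thus has volume at most $C2^{-l(n-1)}$. The Cauchy–Schwarz inequality now bounds $\|\nu_t-\nu_t'\|_K$ by

$$C\Big(1+\sum_{l\ge1}l\,2^{l(1/2-\eta)}\Big)\|\Psi_t-\Psi_t'\|.$$

For $\eta>1/2$ the series converges, and (3) gives (5) with $\theta=1$.

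## 4 Reduction to a Continuity Equation

Throughout this section we work with the test equation (2).

### 4.1 Two Extra Variables Suffice

We use Kislyakov's theorem [13], see also [16]: *for every $g\in H^1(\mathbb T^n)$ there is $\kappa\in C^1(\mathbb T^n;\mathbb C)$ with $|\hat\kappa(j)|\ge|\hat g(j)|$ for all $j\in\mathbb Z^n$.*

**Lemma 2.** *Let $\sigma\in\mathcal X\cap H^{-\alpha}$, $\alpha\ge0$. There are a cube $Q$ and a $Q$-periodic function $\kappa\in C^1(\mathbb R^n;\mathbb C)$ such that*

$$\|\sigma*m\|_K\le C\,\|\kappa*m\|_{L^2(Q)}^{1/(1+\alpha)}$$

*for all signed measures $m$ on $B_T$ of total variation at most $2T$.*

**Proof.** Take $Q\supset B_{R+T+2}$ and regard it as a torus. Apply Kislyakov's theorem to $\hat g(j)=(1+|j|)^{-1-\alpha}\hat\sigma(j)$. By Parseval's identity,

$$\|\sigma*m\|_{H^{-1-\alpha}(\mathbb T^n)}\le C\delta,\qquad\delta\doteq\|\kappa*m\|_{L^2(Q)}\le C.$$

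Let $\phi$ be a test function for $\|\cdot\|_K$. After a cutoff outside $B_{R+T}$, it is a periodic function of bounded Lipschitz norm. For $0<\eta\le1$, its mollification at scale $\eta$ satisfies

$$\|\phi-\phi_\eta\|_\infty\le C\eta,\qquad\|\phi_\eta\|_{H^{1+\alpha}}\le C\eta^{-\alpha}.$$

Hence $\langle\sigma*m,\phi\rangle\le C(\eta+\eta^{-\alpha}\delta)$. Optimizing over $\eta$ gives the claim. $\square$

**Theorem 3.**

*(a) If $\sigma\in H^{-\alpha}$, $\alpha\ge0$, then (2) has a conservative model in $\mathbb R^{n+2}$ of exponent $1/(1+\alpha)$. In particular, it has a Lipschitz one if $\sigma\in L^2$.*

*(b) For every $\sigma\in\mathcal X$ and $\theta<2/3$, equation (2) has a conservative model in $\mathbb R^{2n+1}$ of exponent $\theta$.*

*In both cases the field is autonomous, independent of $\rho$, and of class $C^1$.*

**Proof.** We first record an estimate for graphs. Let $f,f'$ be $Q$-periodic with bounded Lipschitz constants. Let $\rho,\rho'$ be the images of the uniform distributions on $Q+a$ and $Q+a'$ under $x\mapsto(x,f(x))$ and $x\mapsto(x,f'(x))$, respectively. Then

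$$|a-a'|+\|f-f'\|_{L^2(Q)}\le CW_2(\rho,\rho'). \tag{10}$$

For the first term, compare the means. For the second, square the inequality

$$|f(x)-f'(x)|\le|f(x)-f'(x')|+C|x-x'|$$

and integrate it against an optimal plan.

(a) Take $\kappa$ from Lemma 2 and use the field

$$\dot x=u,\qquad\dot y=\kappa(x),\qquad(x,y)\in\mathbb R^n\times\mathbb C.$$

Start from the uniform distribution on $Q\times\{0\}$. At time $t$, the measure $\rho_t$ lies over $Q+b(t)$ on the graph of $\kappa*m_t$, where $m_t\doteq\int_0^t\delta_{b(s)}\,ds$.

By (3), $\mu_t=\tau_{b(t)}\vartheta+\sigma*m_t$. Now apply (10) and Lemma 2 to the difference of the measures $m_t$ for two controls.

(b) For $\alpha>1/2$, apply Lemma 2 in dimension one to $\delta_0\in H^{-\alpha}$. Use the field

$$\dot\xi=1,\qquad\dot y=\kappa(\xi)\,u,\qquad(\xi,y)\in\mathbb R\times\mathbb C^n,$$

again starting from the uniform distribution on $Q\times\{0\}$. Then $\rho_t$ lies on the graph of $\kappa*\dot b$, with $\dot b$ extended by zero outside $[0,t]$. By (10) and Lemma 2, each component satisfies

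$$\|\dot b_j-\dot b_j'\|_K\le CW_2(\rho_t,\rho_t')^{1/(1+\alpha)}.$$

Test with the constant $1$ and with $s\mapsto\int_s^t\operatorname{sign}(b_j-b_j')$. This gives the same bound for $|b(t)-b'(t)|+\int_0^t|b-b'|$, which controls $\|\mu_t-\mu'_t\|_K$ by (3). Finally, let $\alpha$ be close to $1/2$. $\square$

Theorems 1–3 give an exact criterion on the line.

**Corollary 1.** *For $n=1$ and $\sigma\in\mathcal X$, the following are equivalent:*

1. *$\sigma\in L^2(\mathbb R)$;*
2. *equation (2) has a Lipschitz Hilbert model;*
3. *equation (2) has a Lipschitz conservative model;*
4. *every equation (1) satisfying (H) has a Lipschitz Hilbert model.*

### 4.2 The Critical Exponent for Singular Sources

A nonzero measure $\sigma$ is *Ahlfors $D$-regular* if $cr^D\le\sigma(x+B_r)\le Cr^D$ for $x\in\operatorname{spt}\sigma$ and $0<r\le1$.

**Theorem 4.** *Let $\sigma\in\mathcal X$ be Ahlfors $D$-regular, $0\le D<n$, and put $\gamma\doteq\min\{1,n-D\}$. Then (2) has conservative models of every exponent below $2/(2+\gamma)$. It has no Hilbert model of exponent above $2/(2+\gamma)$.*

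**Proof.** *Existence.* For $\gamma=1$, use Theorem 3(b). For $\gamma<1$, the Riesz energies of $\sigma$ of all orders below $D$ are finite. Thus $\sigma\in H^{-\alpha}$ for every $\alpha>\gamma/2$, and Theorem 3(a) applies.

*Choice of points.* For the lower bound, let $A\doteq\operatorname{spt}\sigma$, and let $A_r$ be its closed $r$-neighborhood. Regularity and a packing argument give

$$\sigma(x+B_r)\le Cr^D,\qquad\mathfrak L^n\big(A_r\cap(x+B_\varrho)\big)\le Cr^{n-D}\varrho^D \tag{11}$$

for all $x$, small $r$ and $\varrho\ge r$. Put $N\doteq\lfloor r^{-\gamma}/\log^2(1/r)\rfloor$. Then $r\le T/(4N)$ for small $r$.

Choose a uniformly random direction, and then $N$ independent uniform points $p_i$ on the segment of length $T/4$ from $0$ in that direction. For $i\ne j$, the difference $p_i-p_j$ has density at most $C|p|^{1-n}$. Summing (11) over dyadic annuli, we find for $x\in A$ that

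$$\mathbb P(x+p_i-p_j\in A_{3r})\le C\int_{A_{3r}}|x-y|^{1-n}dy\le Cr^\gamma\log(1/r).$$

Let $K_i$ consist of the points of $A+p_i$ at distance more than $3r$ from every other translate $A+p_j$. The expectation of $\sum_i(\tau_{p_i}\sigma)(\mathbb R^n\setminus K_i)$ is at most $CN^2r^\gamma\log(1/r)=o(N)$. For small $r$, we can therefore fix the points so that

$$\sum_i(\tau_{p_i}\sigma)(K_i)\ge cN.$$

After ordering them along the segment, (6) holds.

*A test function.* For $0<\eta<1$, put

$$\phi_i\doteq\big(\eta r-\operatorname{dist}(\cdot,K_i)\big)_+,\qquad\phi\doteq\sum_i\varepsilon_i\phi_i.$$

The sets $K_i$ are $3r$-separated, so $\phi$ is admissible for $\|\cdot\|_K$. If $|q|\le r$ and $j\ne i$, then $\phi_i$ vanishes on $A+p_j+q$. Hence

$$\langle\tau_q\lambda_\varepsilon,\phi\rangle=\sum_i\langle\tau_{p_i+q}\sigma,\phi_i\rangle\doteq\Theta(q)$$

does not depend on $\varepsilon$. We have $\Theta(0)\ge c\eta rN$. By (11), the average of $\Theta$ over $B_r$ is at most

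$$CN\,r^{D-n}\,\eta r\,\mathfrak L^n(A_{\eta r})\le C\eta^{n-D}\,\eta rN.$$

Fix $\eta$ small, independently of $r$. Then some nonzero $q\in B_r$ satisfies

$$\|\tau_q\lambda_\varepsilon-\lambda_\varepsilon\|_K\ge crN\qquad\text{for all }\varepsilon.$$

Proposition 1, with step $|q|$ and direction $q/|q|$, gives $cr\le C(r/\sqrt N)^\theta$. Letting $r\to0$ yields $\theta(1+\gamma/2)\le1$. $\square$

**Example 3.** A point source has critical exponent $2/3$ in every dimension. The middle-thirds Cantor measure on the line has critical exponent $2/(3-\log_32)$.

**Remark 1.** Replace $|t-t'|$ in (4) by $|t-t'|^\zeta$, where $0<\zeta\le1$. Lemma 1 then gives $Cr^{1+\zeta}$, and $r$ becomes $r^\zeta$ on the right of (8). The proof above yields $\theta(\zeta+\gamma/2)\le1$. In particular, a point source excludes Lipschitz recovery whenever $\zeta>1/2$.

This threshold is exact. The system

$$\dot a=u_t,\qquad\dot\Psi=u_t\mathbf 1_{[t,T]}$$

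in $\mathbb R^n\times L^2(I;\mathbb R^n)$, started at zero, is $1/2$-Hölder in time. It stores the path $\Psi_t=a(\min\{t,\cdot\})$, so by (3) it allows Lipschitz recovery for every $\sigma$.

### 4.3 The Barycentric Projection

The projection used in [1] is more restrictive than general Lipschitz recovery.

**Theorem 5.**

*(a) If (2) has a barycentric model, then every marginal $\sigma^e$ belongs to $L^\infty$. If the field is only required to be continuous in $t$, as in [1], it is still necessary that $\sigma$ vanish on all hyperplanes.*

*(b) Suppose that $\sigma\in\mathcal X$ has a density with modulus of continuity $\omega$ satisfying $\sum_{l\ge0}\omega(2^{-l})<\infty$. Then (2) has an autonomous barycentric model with signed weights $y$. The weights can be taken nonnegative if $\vartheta\ge c\,\mathfrak L^n$ on $B_{R+T+1}$.*

**Proof.** (a) Use the data (9), for which $h=r$. Let $u^0$ correspond to $\varepsilon=(-1,\dots,-1)$, and let $u^i$ be obtained by changing the $i$th sign. Denote by $X^i$ and $Y^i$ the components $e\cdot x$ and $y$ of $\Phi_T[u^i]$. By Lemma 1, everywhere on $\operatorname{spt}\rho_0$,

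$$|X^i-X^0|+|Y^i-Y^0|\le\delta\doteq Cr^2.$$

Evaluate $\mu_T[u^0]-\mu_T[u^i]$ on the half-space $\{e\cdot x\le\xi\}$, using (7) and the barycentric formula. Since the weights are bounded,

$$r\,\sigma^e(J_i(\xi))\le\delta+C\rho_0\{|X^0-\xi|\le\delta\}.$$

The right-hand side does not depend on $i$, and the left-hand side vanishes outside a fixed interval. Integration gives

$$\int_{\mathbb R}\max_i\sigma^e(J_i(\xi))\,d\xi\le C\delta/r. \tag{12}$$

Divide by $r$ and apply Fatou's lemma as in Theorem 1. For almost every $\xi$, the restriction of $\sigma^e$ to $(\xi-T/4,\xi]$ has a bounded density. Hence $\sigma^e\in L^\infty$.

If the field is only continuous in $t$, uniform continuity gives $\delta=o(r)$ in Lemma 1. An atom of $\sigma^e$ of mass $m$ makes the left-hand side of (12) at least $mT/4$, a contradiction.

(b) We may assume $\sigma\ne0$. We represent each wavelet coefficient of $\nu_t$ by a separate population of particles.

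*Expansion.* Take orthonormal tensor-product Daubechies wavelets $\psi^\iota$, $1\le\iota<2^n$, of class $C^2$ and supported inside a cube $Q$ [17]. Each has a factor of mean zero, so $\psi^\iota=\nabla\cdot\chi^\iota$ for a $C^2$ field $\chi^\iota$ supported inside $Q$.

Fix a dyadic scale $\ell_0\le1$. For an index $\mathbf i=(\iota,\ell,q)$, with dyadic $\ell\le\ell_0$ and $q\in\ell\mathbb Z^n$, put $\psi_{\mathbf i}(x)\doteq\psi^\iota((x-q)/\ell)$. For $|a|\le T$,

$$\sigma(x+a)=g(x,a)+\sum_{\mathbf i}g_{\mathbf i}(a)\psi_{\mathbf i}(x),\qquad g_{\mathbf i}(a)\doteq\ell^{-n}\int\sigma(x)\psi_{\mathbf i}(x-a)\,dx.$$

The coarse part $g$ is Lipschitz and compactly supported. We retain only the indices for which $g_{\mathbf i}$ is not identically zero on $B_T$; there are $O(\ell^{-n})$ of them at each scale.

Since $\psi^\iota$ and $\nabla\psi^\iota$ have mean zero, there is a constant $C_1$ with

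$$T\big(|g_{\mathbf i}|+\ell|\nabla g_{\mathbf i}|\big)\le m_\ell\doteq C_1\omega(\ell).$$

In particular, the expansion converges uniformly. The functions $\kappa_{\mathbf i}\doteq\ell g_{\mathbf i}/m_\ell$ satisfy $|\kappa_{\mathbf i}|\le\ell/T$ and $|\nabla\kappa_{\mathbf i}|\le1/T$.

*One population.* Put $M\doteq2\max_\iota\|\psi^\iota\|_\infty$ and, following Moser's device [18],

$$W^\iota(s,\xi)\doteq-\frac{\chi^\iota(\xi)}{M+s\psi^\iota(\xi)},\qquad|s|\le1.$$

With $s$ as time, this field transports $M\mathbf 1_Q$ to $M\mathbf 1_Q+s\psi^\iota$.

Population $\mathbf i$ has weight $y=1$ and initial density $m_\ell M\mathbf 1_{q+\ell Q}$. It carries the constant label $\mathbf i\in\mathbb R^{n+2}$ and two further variables $a,w$, initially zero. It evolves by

$$\dot a=u,\qquad\dot w=\kappa_{\mathbf i}(a),\qquad\dot x=u+\kappa_{\mathbf i}(a)\,W^\iota\Big(\frac w\ell,\frac{x-a-q}\ell\Big). \tag{13}$$

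Then $|w|\le\ell$, and the variables $s=w/\ell$ and $\xi=(x-a-q)/\ell$ satisfy $\dot\xi=\dot s\,W^\iota(s,\xi)$. In the coordinate $x-a(t)$, the density at time $t$ is therefore

$$m_\ell M\mathbf 1_{q+\ell Q}+\psi_{\mathbf i}\int_0^tg_{\mathbf i}(a(s))\,ds.$$

*Assembly.* The background $\Lambda\doteq\sum_{\mathbf i}m_\ell M\mathbf 1_{q+\ell Q}$ has compact support and is bounded by $C\sum_{\ell\le\ell_0}\omega(\ell)$. Add two populations with $\dot x=\dot a=u$, $a(0)=0$ and $w=0$, labeled by $\iota=0$ and $\iota=-1$.

- The first has initial distribution $\vartheta$ and weight $1$.
- The second has Lebesgue measure on a large ball as its initial distribution, initial weight $-\Lambda(x)$, and $\dot y=g(x-a,a)$.

By (3), the barycentric projections of all populations add up to $\mu_t$. Their total unweighted mass is finite, so rescaling $y$ makes $\rho_0$ a probability measure.

*Regularity.* The part of (13) that does not contain $u$ is bounded by $C\ell$. It is Lipschitz on $\{|a|\le T,\ |w|\le\ell\}$ with a constant independent of $\mathbf i$. Distinct wavelet labels are at distance at least $\max\{\ell,\ell'\}/2$, and the two added labels are at distance at least $1$ from all others.

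This part of the field is thus Lipschitz on the union of all populations. McShane's theorem and truncation extend it to a bounded Lipschitz field on the whole space.

*Positivity.* Suppose $\vartheta\ge c\,\mathfrak L^n$ on $B_{R+T+1}$. Choose $\ell_0$ so small that $\Lambda$ and $g(\cdot,a)$ are supported in this ball, $\Lambda\le c/2$, and $Tg\ge-c/2$. The last condition can be met because $g(\cdot,a)\to\sigma(\cdot+a)\ge0$ uniformly as $\ell_0\to0$.

Subtract $c\,\mathfrak L^n|_{B_{R+T+1}}$ from the first added population, and raise the initial weight of the second by $c$ on this ball. All weights are then nonnegative. $\square$

**Example 4.** The source $\log(1/|x_1|)\,\mathbf 1_{[-1,1]^n}$ lies in every $L^p$ with $p<\infty$. By Theorem 3, it admits a Lipschitz conservative model with two extra variables. By Theorem 5, it admits no barycentric model with any number of extra variables.

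## 5 Conclusion

Among reductions that are Lipschitz in time and state and allow Lipschitz recovery, those of [1] extend to square-integrable additive sources. For the continuity equation we proved this for the test equation (2); for the Hilbert-space ODE we proved it under (H). On the line no other additive source is possible, and in every dimension singular sources are excluded. These obstructions concern the reductions only, and do not imply that a maximum principle fails for other sources.

Three points remain open. We have no exact criterion for Lipschitz recovery when $n\ge2$. We do not know whether the critical exponent of Theorem 4 is attained. Finally, for barycentric models on the line, the exact condition lies between boundedness and Dini continuity.
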